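# The Minimum Broadcast Rate of a Speed-Bounded Multi-Hop Vehicle Platoon Under Short DoS Outages Is of Order $\sqrt{\log N}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many broadcasts a platoon with $N$ followers needs to keep every spacing error within a tolerance $\Delta$. The vehicles start in formation, have uncertain time-varying power-train lags, share a clock, and measure only their own states. Each broadcast reaches a bounded number of vehicles, including the next one. The leader maneuvers freely in a speed band of half-width $V$, with bounded acceleration and jerk, and denial-of-service (DoS) attacks can stretch each hop to a duration $D$. For $\Delta>VD$, the least worst-case broadcast rate of the whole platoon, over all deterministic protocols, is of order $\sqrt{\log N}$. The best time-triggered rate is of order $\log N$. The optimal order is attained by a multiscale event-triggered mechanism whose actuation bounds do not depend on $N$. For nearest-neighbor communication the threshold $VD$ is sharp, and the optimal rate is asymptotically $V\sqrt{\log N}/(\Delta-VD)$ up to absolute constants. For $\Delta>2VD$, the same order in $N$ also gives exact constant spacing whenever the leader's speed settles inside the band.

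## I. Introduction

Vehicles in a platoon coordinate through vehicle-to-vehicle (V2V) communication. The channel has limited bandwidth and can be jammed, while the vehicle dynamics vary with driving conditions. A practical design must hold the formation despite attacks and uncertainty, and must transmit little.

Event-triggered mechanisms (ETMs) are the usual way to reduce traffic. Event-triggered platoon controllers were developed in [2], [3], and event-triggered links with random delays were analyzed in [4]. On the security side, [5] introduced duration and frequency constraints for DoS attacks, and [6] tuned platoon controllers to tolerate successive packet losses. Han et al. [1] combined DoS attacks, an uncertain power-train lag, and the dynamic ETM of [7]. They measured the communication saving by counting triggers in a simulation with four followers.

These works leave open how much communication is necessary. A minimum inter-event time for each vehicle only gives a total rate $O(N)$. We know of no sublinear guarantee for a platoon behind a maneuvering leader, and of no lower bound valid for all controllers and triggering rules. We study this question when, as in [1], vehicles learn about each other only through V2V packets. Continuous range sensing, as in [8], is a different information model.

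Related questions have been studied outside platooning. The communication complexity of robotic coordination was formalized in [9]. Online tracking with few messages at one fixed accuracy was studied in [10], including linear prediction, and over networks in [11]. Location and routing protocols update distant nodes less often than nearby ones [12]–[14], and our dyadic relaying follows that idea. In a platoon, however, neighbors must stay close to each other even far from the leader. Also, dyadic relaying on a fixed schedule gives a logarithmic rate, which we show is not optimal.

Under Assumptions 1–3 below, the contributions are as follows.

- For $\Delta>VD$, a multiscale ETM and a robust controller keep a single-lane platoon safe with $O(\sqrt{\log N})$ broadcasts per unit time in total (Theorems 1 and 3). The key is an inequality showing that a leader of bounded speed cannot keep all scales busy at once.
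- Every safe deterministic protocol needs order $\sqrt{\log N}$, and every time-triggered one needs order $\log N$. With nearest-neighbor links, the rate is at least linear if $\Delta=VD$, and long platoons cannot be safe if $\Delta<VD$ (Theorems 2 and 3).
- For tree-shaped formations with $\Delta>VD$, the optimal event-triggered and time-triggered rates are comparable to the $\ell^2$ and $\ell^1$ norms of one explicit sequence (Theorem 3).
- For $\Delta>2VD$, asymptotic constant spacing is achieved at the same order. This second threshold is also sharp for nearest-neighbor links (Theorem 4).

Section II gives the model and the design. Section III proves the main results. Section IV evaluates the bounds in an example, and Section V concludes.

*Notations:* SI units are used, $\operatorname{sat}(x)=\max\{-1,\min\{1,x\}\}$, and $*$ denotes convolution. We write $a\asymp b$ if $a/b$ lies between two positive constants. Fix a smooth probability density $\phi$ supported in $[0,1]$ and symmetric about $1/2$. Put $\phi_\omega(t)=\phi(t/\omega)/\omega$ and $c_\phi=2\max\{\|\phi''\|_1,\|\phi'''\|_1\}$.

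## II. Problem Formulation

### A. Longitudinal Vehicle Platoon Model

The leader $0$ and the followers $1,\dots,N$ obey
$$\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i(t)\dot a_i=-a_i+u_i. \tag{1}$$
The lags $\tau_i(t)\in[\tau_-,\tau_+]\subset(0,\infty)$ are unknown measurable functions and may differ between vehicles.

Each follower should drive a distance $l$ behind a predecessor $\pi(i)$. The map $\pi$ defines a tree rooted at the leader, in which vehicle $i$ has depth $d_i$. The main case is the *single-lane platoon*, with $\pi(i)=i-1$ and $d_i=i$.

Let $\bar v$ be the center of the speed band, and put
$$x_i(t)=p_i(t)+d_il-\bar vt,\qquad f=x_0.$$

*Assumption 1:* At $t=0$, $x_i=\dot x_i=\ddot x_i=0$ for all $i$. The leader's motion is not known in advance and satisfies $|\dot f|\le V$, $|\ddot f|\le A$, and $|f^{(3)}|\le J$ almost everywhere, with $V,A,J>0$. We set $f=0$ for $t<0$.

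The control objective is
$$|p_{\pi(i)}-p_i-l|=|x_{\pi(i)}-x_i|\le\Delta\quad\text{for all } i\ge1,\ t\ge0. \tag{2}$$

Let $K=\lfloor\log_2\max_i d_i\rfloor$, and define
$$n_k=\#\{i:2^k\le d_i<2^{k+1}\},\qquad \bar n_k=n_0+\dots+n_k,\qquad w_k=2^{-k}n_k.$$
Thus $w_k$ is the mean width of the formation at scale $2^k$.

### B. V2V Communication

Vehicles may broadcast at the instants $mh$, $m=1,2,\dots$. A broadcast is received at once by the sender's out-neighbors in a digraph $\mathcal G$, and can be forwarded from the next instant on.

*Assumption 2:* $\mathcal G$ contains every edge $\pi(i)\to i$, and its out-degrees are at most $r$.

We call $\mathcal G$ *layered* if $d_i\le d_j+1$ for every edge $j\to i$. Predecessor following (PF) and bidirectional predecessor following (BPF) are layered, with $r=1$ and $r=2$. The two-predecessor single-following (TPSF) topology of [1] has $r=3$ and is not layered.

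### C. Model of DoS Attacks

A broadcast is lost if its sender is jammed. Different vehicles may be jammed at different instants, and each vehicle senses whether it is jammed.

*Assumption 3:* No vehicle is jammed at more than $B$ consecutive instants.

This is the successive-dropout model of [6]. Define
$$D=(B+1)h,\qquad \gamma=\Delta-VD.$$

*Remark 1:* In [1], [5], a window of length $s$ contains at most $D_1+s/D_2$ attacked time and at most $T_1+s/T_2$ attack onsets. The gap between two consecutive jammed instants is either wholly attacked or contains an onset. Hence, if $1/D_2+h/T_2<1$, Assumption 3 holds with some
$$B\le1+\frac{D_1/h+T_1}{1-1/D_2-h/T_2}.$$

### D. Protocols and Communication Rate

A *protocol* gives each vehicle deterministic causal rules for when and what to broadcast and, for followers, for the input $u_i$. The rules may use the common clock, the model data, and the vehicle's own history of states, jamming, and received packets. The closed loop must have unique solutions. Packet size, memory, and computation are unrestricted, and silence may carry information.

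A *run* is a choice of leader motion, lags, and attack. A protocol is *safe* if (2) holds in every run. Let $M(T)$ be the number of broadcasts by all vehicles in $(0,T]$. The *rate* of a protocol is
$$\sup_{\text{runs}}\ \limsup_{T\to\infty}\frac{M(T)}{T}.$$
Let $R_{\rm ev}$ be the infimum of the rates of safe protocols. Let $R_{\rm tt}$ be the infimum over safe *time-triggered* protocols, meaning those whose broadcast instants do not depend on the leader's motion.

### E. Resilient and Multiscale Event-Triggered Mechanism

Choose $0<\mu\le\delta$. For the *levels* $k=0,\dots,K+1$, put
$$\omega_k=\frac{2^k\delta}{V},\qquad \varepsilon_k=\min\Big\{2^k\delta,\ \frac{\mu\omega_k^2}{c_\phi},\ \frac{\mu\omega_k^3}{c_\phi}\Big\}. \tag{3}$$
Then $\varepsilon_{k+1}\ge2\varepsilon_k$. Moreover, $\varepsilon_k=2^k\delta$ for all $k\ge k_0$, where $k_0$ does not depend on the formation.

The leader runs one trigger for each level. With the level suppressed in $t_j$ and $s_j$, it starts from $t_0=0$, $s_0=0$ and sets
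$$
\begin{aligned}
t_{j+1}&=\inf\{t>t_j:\ |f(t)-f(t_j)-s_j(t-t_j)|\ge\varepsilon_k\},\\
s_{j+1}&=\frac{f(t_{j+1})-f(t_j)}{t_{j+1}-t_j}.
\end{aligned}\tag{4}
$$
The level-$k$ estimate is $\hat y_k(t)=f(t_j)+s_j(t-t_j)$ on $[t_j,t_{j+1})$, so $|\hat y_k-f|\le\varepsilon_k$. It extrapolates the mean speed over the last inter-event interval, whereas the estimator in [1] extrapolates the instantaneous state. Since $|s_j|\le V$,
$$t_{j+1}-t_j\ge\frac{\varepsilon_k}{2V}. \tag{5}$$

Each event creates a *record* $(k,t_j,f(t_j),s_j)$. It is relayed along the tree to the followers of depth less than $2^{k+1}$, and no farther. Each sender uses its first available unjammed instant. Thus a level-$k$ record costs at most $\bar n_k$ broadcasts, and reaches depth $d<2^{k+1}$ by time $t_j+dD$.

### F. Event-Based Distributed Platooning Control Law

From the records, followers compute
$$\dot y_k=V\operatorname{sat}\Big(\frac{\hat y_k-y_k}{\varepsilon_k}\Big),\qquad Y_k=\phi_{\omega_k}*y_k, \tag{6}$$
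with $y_k=0$ for $t\le0$. Adjacent levels are blended along the platoon:
$$z_0=f,\qquad z_d=Y_k+(2^{-k}d-1)(Y_{k+1}-Y_k)\quad(2^k\le d\le2^{k+1}). \tag{7}$$
The reference of vehicle $i$ is
$$\bar x_i(t)=z_{d_i}(t-d_iD). \tag{8}$$
The time shift is in the spirit of delay-based spacing [15]. It ensures that the records needed for $\bar x_i(t)$ and its derivatives have arrived by time $t$.

With $e_i=x_i-\bar x_i$, each follower applies the boundary-layer sliding law [16]
$$u_i=a_i-\tau_+(J+13\mu)\operatorname{sat}(\zeta_i/\mu),\qquad \zeta_i=\ddot e_i+2\dot e_i+e_i. \tag{9}$$

## III. Main Results

We first analyze this design and then prove lower bounds for all protocols. The two are combined in Section III-C.

### A. Robust Safety and Communication Analysis

*Lemma 1:* Apply (9) to any reference with $|\bar x_i^{(3)}|\le J+2\mu$, starting from $e_i=\dot e_i=\ddot e_i=0$. Then
$$|e_i|\le\mu,\qquad|\dot e_i|\le2\mu,\qquad|\ddot e_i|\le4\mu.$$
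If also $\bar x_i^{(3)}\to0$, then $e_i,\dot e_i\to0$.

*Proof:* Drop the index $i$. The signal $q=\dot e+e$ satisfies $\dot q+q=\zeta$. So, as long as $|\zeta|\le c$, we have $|q|,|e|\le c$, $|\dot e|\le2c$, and $|\ddot e|=|\zeta-2q+e|\le4c$. By (1) and (9),
$$\dot\zeta=-\frac{\tau_+}{\tau(t)}(J+13\mu)\operatorname{sat}(\zeta/\mu)-\bar x^{(3)}+2\ddot e+\dot e. \tag{10}$$
Take $c=1.1\mu$. The last three terms then total at most $J+13\mu$ in modulus, so $|\zeta|$ cannot increase while $\mu\le|\zeta|\le1.1\mu$. Hence $|\zeta|\le\mu$ for all time, which gives the bounds.

The saturation is therefore inactive, and (10) is linear in $\zeta$ with damping at least $13$. Let $c=\limsup|\zeta|$. The same filter estimates give $\limsup|2\ddot e+\dot e|\le10c$. If $\bar x^{(3)}\to0$, then $c\le10c/13$. Thus $c=0$ and $e,\dot e\to0$. ∎

Let $\nu_k$ be the number of level-$k$ events in $(0,T]$. By (5), $\varepsilon_k\nu_k\le2VT$ for each $k$. The next lemma bounds the Euclidean norm of this whole sequence by only $4VT$. It is a causal counterpart of the square-function estimates of Dorronsoro [17] and Jones [18]. The proof uses the energy of the taut string, as studied in [19].

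*Lemma 2:* Run finitely many triggers (4) on a Lipschitz function $f$, with a common initial slope $s_0$ and thresholds satisfying $\varepsilon_{k+1}\ge2\varepsilon_k$. Then
$$\sum_k(\varepsilon_k\nu_k)^2\le16\,T\int_0^T(\dot f-s_0)^2\,dt. \tag{11}$$

*Proof:* Subtracting $s_0t$ from $f$ leaves the event times unchanged, so assume $s_0=0$. Let $0=\eta_0<\dots<\eta_n$ consist of $0$ and all event times in $(0,T]$ of all levels. We may assume $n\ge1$. Write $\mathbf f=(f(\eta_q))_{q=0}^n$.

Identify $g\in\mathbb R^{n+1}$ with its piecewise linear interpolant at these nodes, extended by constants outside $[0,\eta_n]$. The energy $E(g)=\int\dot g^2$ is a convex quadratic form, and
$$\partial E/\partial g_q=2\big(\dot g(\eta_q^-)-\dot g(\eta_q^+)\big).$$
Hence $\|\nabla E(g)\|_1=2\operatorname{Var}(\dot g)$, where $\operatorname{Var}$ is total variation on $\mathbb R$. Define
$$F(\rho)=\min\{E(g):\|g-\mathbf f\|_\infty\le\rho\}.$$
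This function is nonnegative and nonincreasing. By the Cauchy–Schwarz inequality, $F(0)\le\int_0^T\dot f^2$.

Let $g$ and $\tilde g$ be minimizers for radii $\rho>\tilde\rho\ge0$. By first-order optimality, $g$ minimizes the linear functional $\langle\nabla E(g),\cdot\rangle$ over its cube. Therefore $\langle\nabla E(g),g-\mathbf f\rangle=-\rho\|\nabla E(g)\|_1$. Convexity now gives
$$F(\tilde\rho)-F(\rho)\ge\langle\nabla E(g),\tilde g-g\rangle\ge2(\rho-\tilde\rho)\operatorname{Var}(\dot g). \tag{12}$$

Fix a level $k$. Put $b_j=t_j-t_{j-1}$ and $H_k=\sum_{j=1}^{\nu_k}1/b_j$. The threshold in (4) is met with equality, so $|s_j-s_{j-1}|=\varepsilon_k/b_j$.

Let $\sigma_j$ be the mean of $\dot g$ on $[t_{j-1},t_j]$, and let $\sigma_0=0$ be its mean on $[-1,0]$. Then $|\sigma_j-s_j|\le2\rho/b_j$ for $j\ge1$. Means over consecutive intervals have total variation at most $\operatorname{Var}(\dot g)$. Thus
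$$\varepsilon_kH_k=\sum_{j=1}^{\nu_k}|s_j-s_{j-1}|\le\operatorname{Var}(\dot g)+4\rho H_k.$$
Together with (12), this yields
$$F(\tilde\rho)-F(\rho)\ge2(\rho-\tilde\rho)(\varepsilon_k-4\rho)H_k.$$
Sum over a partition of $[\varepsilon_k/8,\varepsilon_k/4]$ and let its mesh tend to zero:
$$F(\varepsilon_k/8)-F(\varepsilon_k/4)\ge2H_k\int_{\varepsilon_k/8}^{\varepsilon_k/4}(\varepsilon_k-4\rho)\,d\rho=\frac{\varepsilon_k^2H_k}{16}.$$
These intervals have disjoint interiors for different $k$, so $\sum_k\varepsilon_k^2H_k\le16F(0)$. Finally, $\nu_k^2\le(\sum_jb_j)H_k\le TH_k$. ∎

**Theorem 1:** Let Assumptions 1–3 hold and $\gamma>0$. Take $\delta=\gamma/12$ and any $\mu\in(0,\delta]$. Then the protocol (3)–(9) is safe, and every follower satisfies
$$|v_i-\bar v|\le V+3\mu,\qquad|a_i|\le A+6\mu,\qquad|u_i|\le A+6\mu+\tau_+(J+13\mu). \tag{13}$$
In every run and for every $T>0$,
$$M(T)\le4V\Gamma T,\qquad \Gamma=\Big(\sum_{k=0}^{K+1}\frac{\bar n_k^2}{\varepsilon_k^2}\Big)^{1/2}. \tag{14}$$

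*Proof:* If $y_k-f\ge2\varepsilon_k$, then $\hat y_k-y_k\le-\varepsilon_k$, so $\dot y_k=-V\le\dot f$. The opposite case is symmetric. Hence $|y_k-f|\le2\varepsilon_k$, and
$$|Y_k-f|\le2\varepsilon_k+V\omega_k\le3\cdot2^k\delta.$$
By (7), $|z_1-z_0|\le3\delta$. For $2^k\le d<2^{k+1}$,
$$|z_{d+1}-z_d|=2^{-k}|Y_{k+1}-Y_k|\le9\delta.$$
Every $z_d$ is $V$-Lipschitz by (6) and (7). Therefore
$$|\bar x_{\pi(i)}-\bar x_i|\le VD+9\delta. \tag{15}$$

For $j=2,3$, write
$$Y_k^{(j)}=\phi_{\omega_k}*f^{(j)}+\phi_{\omega_k}^{(j)}*(y_k-f).$$
By (3), the last term is at most $c_\phi\varepsilon_k/\omega_k^j\le\mu$ in modulus. So the speed, acceleration, and jerk of each reference are bounded by $V$, $A+\mu$, and $J+\mu$. The followers' references vanish near $t=0$, so Lemma 1 applies and gives (13). By (15), every spacing error is at most $VD+9\delta+2\mu<\Delta$.

Finally, the Cauchy–Schwarz inequality and Lemma 2 give
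$$M(T)\le\sum_k\bar n_k\nu_k\le\Gamma\Big(\sum_k(\varepsilon_k\nu_k)^2\Big)^{1/2}\le4V\Gamma T.\qquad∎$$

*Remark 2:* The bound (14) counts each record separately, so it does not rely on long packets. It is independent of $\tau_\pm$. As $\mu\to0$, the limits (13) approach those the leader itself may need. If jamming cannot be sensed, each record can be repeated at $B+1$ consecutive instants, which multiplies (14) by $B+1$.

### B. Lower Bounds for All Protocols

Put $D'=D$ if $\mathcal G$ is layered and $D'=0$ otherwise, and let $\gamma'=\Delta-VD'$.

All lower bounds use the constant lags $\tau_i\equiv\tau_+$ and one fixed attack. Choose an integer $P\ge B+1$. In the *sweep attack*, a vehicle of depth $d$ is jammed at the instant $mh$ exactly when
$$\big(m-d(B+1)\big)\bmod P\in\{1,\dots,B\}.$$
This is a jamming burst that travels down the platoon. It satisfies Assumption 3, and its duty cycle $B/P$ can be made arbitrarily small. We call the nonnegative multiples of $Ph$ *launch times*.

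Choose $T_s>0$ with $V\|\phi'\|_1\le AT_s$ and $V\|\phi''\|_1\le JT_s^2$. Convolving any signal bounded by $V$ with $\phi_{T_s}$ then gives a speed profile within the leader's limits. Set
$$C_0=2V(A/J+T_s),\qquad C_1=2C_0+VPh.$$

*Lemma 3:* Consider a safe protocol under the sweep attack. Let $t<t'$ be launch times and let $i$ be a follower.

(a) If two leader motions agree up to $t$, then $i$ receives the same packets before $t+d_iD'$ in both runs.

(b) Every leader motion satisfies $|x_i(t+d_iD')-f(t)|\le d_i\gamma'+C_0$.

(c) If two leader motions agree up to $t$ and differ by more than $2(d_i\gamma'+C_0)$ at $t'$, then in at least one of the runs $i$ receives a packet in $[t+d_iD',\,t'+d_iD')$.

*Proof:* (a) We use induction on the broadcast instant $s$, for all vehicles simultaneously. Let $s<t+d_iD'$ and let $j\to i$ be an edge.

If $s\le t+d_jD'$, then $j$ has received the same packets before $s$ in both runs and has the same state history up to $s$. It therefore takes the same action.

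Otherwise $\mathcal G$ is layered and $t+d_jD<s<t+(d_j+1)D$. Then $j$ is jammed in both runs.

(b) Any admissible $f$ has admissible continuations $f^\pm$ from time $t$ with
$$\pm\big(f^\pm(t+s)-f(t)\big)\ge Vs-C_0\qquad(s\ge0). \tag{16}$$
To construct them, first bring the acceleration to zero at rate $J$, which takes time at most $A/J$. During this phase the new speed lies between $\dot f(t)$ and the speed of the original motion, so it stays in $[-V,V]$. Then follow a step to $\pm V$ smoothed by $\phi_{T_s}$.

By (a), $x_i(t+d_iD')$ is the same for $f$, $f^+$, and $f^-$. Safety places it within $d_i\Delta$ of both $f^\pm(t+d_iD')$. Now apply (16).

(c) If no such packet is received, then by (a) the value $x_i(t'+d_iD')$ is the same in both runs. This contradicts (b) at $t'$. ∎

**Theorem 2:** Let Assumptions 1–3 hold.

(i) If $\gamma'<0$, a safe protocol exists only if $\max_id_i\le C_0/|\gamma'|$.

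(ii) If $\gamma'\ge0$, put $c_k=n_k/(2^k\gamma'+C_1)$ for $0\le k\le K$. Then
$$R_{\rm ev}\ge\frac{V\|c\|_2}{48r},\qquad R_{\rm tt}\ge\frac{V\|c\|_1}{2r}. \tag{17}$$

*Proof:* Part (i) follows from Lemma 3(b). For part (ii) we count receptions, since each broadcast produces at most $r$ of them.

*Time-triggered protocols.* Let $L$ be the least multiple of $Ph$ exceeding $(d_i\gamma'+2C_0)/V$, so that $L\le(d_i\gamma'+C_1)/V$. For any launch time $t$, the continuations (16) of $f\equiv0$ satisfy Lemma 3(c) with $t'=t+L$. The reception instants do not depend on the leader. Hence $i$ receives at rate at least $1/L$. Summing over $i$ gives the second inequality.

*Arbitrary protocols.* We spread the leader's speed variance over all scales, as in the maximal variation of bounded martingales [20]. Put
$$\beta_k=\frac{Vc_k}{3\|c\|_2},\qquad\text{so that}\qquad\sum_k\beta_k^2=\frac{V^2}{9}.$$
Let $L_k$ be the least multiple of $Ph$ exceeding $2T_s+2(2^{k+1}\gamma'+C_0)/\beta_k$. Since $\beta_k\le V/3$,
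$$\beta_kL_k\le4(2^k\gamma'+C_1). \tag{18}$$
Take independent uniform signs $\xi_{k,n}$, and define
$$S(t)=\sum_{k=0}^K\beta_k\,\xi_{k,\lfloor t/L_k\rfloor},\qquad \dot f=\phi_{T_s}*\big(V\operatorname{sat}(S/V)\big),$$
with $S=0$ for $t<0$. Every realization satisfies Assumption 1.

Fix $k$ and $I=[nL_k,(n+1)L_k)$. Let $\tilde S$ be $S$ without its $k$th term, and put
$$G=\{t\in I:|\tilde S(t)|\le2V/3\}.$$
Chebyshev's inequality gives $\Pr(t\notin G)\le1/4$ for each $t\in I$. By Markov's inequality, $|G|\ge L_k/2$ with probability at least $1/2$.

Condition on all signs except $\xi_{k,n}$, and suppose $|G|\ge L_k/2$. The two values of $\xi_{k,n}$ give leader motions that agree up to $nL_k$. The difference of the two saturated signals is nonnegative, and equals $2\beta_k$ on $G$. At time $(n+1)L_k$, the two positions therefore differ by at least
$$2\beta_k(|G|-T_s)\ge\beta_k(L_k-2T_s)>2(2^{k+1}\gamma'+C_0).$$
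Lemma 3(c) now applies to every $i$ with $2^k\le d_i<2^{k+1}$. Each such vehicle receives a packet in $I+d_iD'$ with conditional probability at least $1/2$, hence with probability at least $1/4$.

For each vehicle these windows are disjoint, and each vehicle belongs to exactly one $k$. Using (18),
$$\liminf_{T\to\infty}\frac{\mathbb E M(T)}{T}\ge\frac1r\sum_k\frac{n_k}{4L_k}\ge\frac1{16r}\sum_k\beta_kc_k=\frac{V\|c\|_2}{48r}.$$
The variable $M(T)/T$ depends on finitely many signs and is at most $(N+1)/h$. By the reverse Fatou lemma, some realization has $\limsup M(T)/T\ge V\|c\|_2/(48r)$. ∎

### C. The Optimal Communication Rate

**Theorem 3:** Let Assumptions 1–3 hold, with $V,A,J,\Delta,B,h,r$ fixed.

(i) If $\Delta>VD$, then uniformly over all formations and communication graphs,
$$R_{\rm ev}\asymp\|w\|_2,\qquad R_{\rm tt}\asymp\|w\|_1.$$
In particular, for single-lane platoons with $N\ge2$,
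$$R_{\rm ev}\asymp\sqrt{\log N},\qquad R_{\rm tt}\asymp\log N.$$

(ii) If $\Delta>VD$, then for single-lane platoons with layered graphs, as $N\to\infty$,
$$\frac1{48r}-o(1)\ \le\ \frac{(\Delta-VD)\,R_{\rm ev}}{V\sqrt{\log_2N}}\ \le\ 96+o(1). \tag{19}$$

(iii) Consider a single-lane platoon with a layered graph. If $\Delta=VD$, every safe protocol has rate at least $VN/(192rC_1)$. If $\Delta<VD$, no protocol is safe once $N>C_0/(VD-\Delta)$.

*Proof:* (i) Since $c_k\ge w_k/(\Delta+C_1)$, the lower bounds follow from (17).

For the upper bounds, take $\mu=\delta=\gamma/12$. Since $\varepsilon_k\ge2^k\varepsilon_0$,
$$\frac{\bar n_k}{\varepsilon_k}\le\frac1{\varepsilon_0}\sum_{j\le k}2^{j-k}w_j.$$
Young's inequality gives $\|(\bar n_k/\varepsilon_k)_k\|_q\le2\|w\|_q/\varepsilon_0$ for $q=1,2$. Theorem 1 then yields $R_{\rm ev}\le8V\|w\|_2/\varepsilon_0$.

For a time-triggered protocol, replace (4) by issuing the record $(k,t,f(t),0)$ at every positive multiple of $\varepsilon_k/V$. Again $|\hat y_k-f|\le\varepsilon_k$, so the safety proof is unchanged. The rate is at most $V\sum_k\bar n_k/\varepsilon_k\le2V\|w\|_1/\varepsilon_0$.

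In a single lane, $w_k=1$ for $k<K$ and $0<w_K\le1$. This gives the stated orders.

(ii) Here $\gamma'=\gamma$. For $k<K$ we have $c_k=1/(\gamma+2^{-k}C_1)$, and $c_K\le1/\gamma$. Hence $\|c\|_2=(1+o(1))\sqrt K/\gamma$.

Also $\bar n_k<2^{k+1}$, and $\varepsilon_k=2^k\gamma/12$ for $k\ge k_0$. Hence $\Gamma\le(24+o(1))\sqrt K/\gamma$. Apply (17) and (14).

(iii) If $\gamma'=0$, then $\|c\|_2\ge\max_kn_k/C_1\ge N/(4C_1)$. The last claim is Theorem 2(i). ∎

*Remark 3:* A fixed schedule must be ready for a full-speed deviation at every scale, so it pays an $\ell^1$ norm. An ETM pays only for the deviations that occur. Lemma 2 shows that these share one quadratic budget, which gives the $\ell^2$ norm.

### D. Asymptotic Constant Spacing

The objective in [1] is convergence to the exact formation. Call a protocol *regulating* if, in every run with $\dot f\to v\in(-V,V)$, all followers satisfy $x_i-f\to0$ and $\dot x_i-\dot f\to0$.

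**Theorem 4:** Let Assumptions 1–3 hold.

(i) If $\Delta>2VD$, take $\delta=(\Delta-2VD)/14$ and $\mu\in(0,\delta]$ in (3). There is a safe regulating protocol that satisfies (13) and $M(T)\le9V\Gamma T$. Hence the least rate of safe regulating protocols is of order $\|w\|_2$, which is $\sqrt{\log N}$ in a single lane.

(ii) If $\Delta<2VD$ and $\mathcal G$ is layered, a safe regulating protocol exists only if $\max_id_i\le C_0/(2VD-\Delta)$.

*Proof:* (i) *Construction.* Choose a period $T_r\ge D\max_id_i$. At each time $nT_r$, $n\ge1$, restart every trigger with initial slope $\dot f(nT_r)$. Relay the record $(nT_r,f(nT_r),\dot f(nT_r))$ to all followers.

Let $\hat\chi=\dot f(nT_r)$ on $[(n+1)T_r,(n+2)T_r)$, with $\hat\chi=0$ before $2T_r$. Every follower can compute $\chi=\phi_{T_r}*\hat\chi$ in real time, and $|\chi|\le V$.

Put $\kappa_k=\varepsilon_k/V+\omega_k/2$, $\theta_0=0$, and
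$$\theta_d=dD+\kappa_k+(2^{-k}d-1)(\kappa_{k+1}-\kappa_k)\qquad(2^k\le d\le2^{k+1}).$$
Replace (8) by
$$\bar x_i(t)=z_{d_i}(t-d_iD)+\theta_{d_i}\chi(t).$$
Since $|\chi^{(j)}|\le V\|\phi^{(j)}\|_1/T_r^j$, we can take $T_r$ so large that $\theta_{d_i}|\chi^{(j)}|\le\mu$ for $j=1,2,3$ and all $i$. We also require $N/T_r\le V\Gamma$.

*Safety.* The reference bounds in the proof of Theorem 1 increase by at most $\mu$. So Lemma 1 still applies and gives (13). Because $0\le V\kappa_k\le\frac32\,2^k\delta$, we have $V|\theta_d-\theta_{d-1}|\le VD+3\delta$. With (15), each spacing error is at most
$$(VD+9\delta)+(VD+3\delta)+2\mu\le\Delta.$$

*Rate.* Apply Lemma 2 on each period, including the last incomplete one, using $|\dot f-s_0|\le2V$. The events cost at most $8V\Gamma T$ broadcasts. The restarts cost at most $NT/T_r\le V\Gamma T$. The matching lower bound is Theorem 3(i).

*Convergence.* Suppose $\dot f\to v$ with $|v|<V$. The extrapolation error from a restart tends to zero uniformly over a period. So events eventually cease, and $\hat y_k-f\to0$. By (6), $g=f-y_k$ satisfies
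$$\dot g=v-V\operatorname{sat}(g/\varepsilon_k)+o(1).$$
The limiting right-hand side is nonincreasing in $g$ and has the unique zero $\varepsilon_kv/V$. Thus $g\to\varepsilon_kv/V$ and $\dot y_k\to v$.

Since $\phi$ has mean $1/2$, it follows that $f-Y_k\to v\kappa_k$, $\dot Y_k\to v$, and $Y_k^{(3)}\to0$. Hence $f(t)-z_d(t-dD)\to v\theta_d$. Also $\chi\to v$, and its derivatives tend to zero. Therefore $\bar x_i-f\to0$, $\dot{\bar x}_i\to v$, and $\bar x_i^{(3)}\to0$. Lemma 1 shows that the protocol is regulating.

(ii) Use the sweep attack and a leader whose speed settles at $v\in(0,V)$. Regulation gives $x_i(t+d_iD)-f(t)\to vd_iD$. By Lemma 3(b), $vd_iD\le d_i(\Delta-VD)+C_0$. Let $v\uparrow V$. ∎

### E. Exclusion of Zeno Phenomenon

There are finitely many levels, and (5) separates the events of each level. The restarts in Theorem 4 are periodic. Thus events cannot accumulate.

The same estimate bounds the load on each vehicle under the protocol of Theorem 1. A vehicle of depth $d$ sends level-$k$ records only if $2^{k+1}>d+1$. Its rate is therefore at most
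$$\sum_{k:\,2^{k+1}>d+1}\frac{2V}{\varepsilon_k}\le\frac{8V}{\varepsilon_0(d+1)}. \tag{20}$$
When $d+1\ge2^{k_0}$, the constant $\varepsilon_0$ can be replaced by $\delta$.

## IV. Numerical Illustration

The values below are computed from the theorems. No simulation is reported.

In the example of [1], the speed ranges from 15 to 25 m/s, $l=10$ m, and $h=0.02$ s. Take $\bar v=20$ m/s, $V=5$ m/s, and $\Delta=4$ m. Table I gives the resulting regimes.

**Table I.** Optimal total rate for long PF or BPF platoons

| Consecutive jammed instants | Safety | Safety and regulation |
|---|---|---|
| $B\le18$ | order $\sqrt{\log N}$ | order $\sqrt{\log N}$ |
| $B=19$ | order $\sqrt{\log N}$ | not decided here |
| $20\le B\le38$ | order $\sqrt{\log N}$ | impossible |
| $B=39$ | at least linear, if feasible | impossible |
| $B\ge40$ | impossible | impossible |

For $B=19$, the margin is $\gamma=2$ m. By (20), vehicle $i$ broadcasts on average at most $240/(i+1)$ times per second once $i+1\ge2^{k_0}$.

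The constants have not been optimized. Ignoring the levels below $k_0$, the two designs guarantee the rates $96V\sqrt{K+2}/\gamma$ and $24V(K+2)/\gamma$. The event-triggered guarantee is the smaller one only beyond 16 levels. Its advantage over the multiscale time-triggered design is therefore established here for very long platoons, while the $1/i$ decay (20) holds for every $N$.

## V. Conclusion

For a single-lane platoon that starts in formation and follows a speed-bounded leader using only bounded-degree V2V communication, the least total broadcast rate is of order $\sqrt{\log N}$ whenever $\Delta>VD$. Time triggering requires order $\log N$. Power-train uncertainty is absorbed by local feedback and does not enter the communication bounds. On layered graphs, DoS attacks determine both the feasibility threshold and the factor $1/(\Delta-VD)$ in the rate. Exact constant spacing has the same order, with threshold $2VD$. The best constant in (19), feasibility exactly at the two thresholds, and the effects of positioning noise and finite word length remain open.
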